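# Coordinate Descent for Gaussian Bayesian Networks Does Not Correct Its Input Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate descent algorithm of Xu, Küçükyavuz, Shojaie, and Taeb approximates the $\ell_0$-penalized maximum likelihood estimator of a Gaussian Bayesian network. It visits the nodes in an ordering supplied by the user, but it may add edges in either direction. We ask whether it uses this freedom to correct the ordering, and we prove that it essentially never does. For almost all edge weights and large samples, every true edge is inserted in the first pass, in the direction given by the ordering, and is never removed. When the super-structure has bounded degree, the result holds with a polynomial rate that is uniform in the number of nodes $m$. Consequently, for almost all weights, the algorithm is consistent if and only if the ordering is topological for a graph in the true Markov equivalence class. It also follows that the asymptotic optimality guarantee stated for the algorithm can fail when the super-structure is sparse. Finally, the rare exceptions are costly: even with a correct ordering, exact recovery can require on the order of $m^2\log m$ samples.

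## 1. Introduction

A Bayesian network describes a collection of random variables by a directed acyclic graph (DAG) whose edges are read as direct causal effects. Estimating the graph from observational data involves two decisions: which nodes are adjacent, and which way the edges point. The second is the harder one. Once a topological ordering is known, the problem splits into sparse regressions (Shojaie and Michailidis, 2010).

Score-based methods make both decisions by minimizing a penalized loss over all DAGs. For linear Gaussian models, global minimizers have strong statistical guarantees (van de Geer and Bühlmann, 2013; Aragam et al., 2015), but large problems call for local methods. Greedy equivalence search is consistent for a fixed number of nodes (Chickering, 2002). Less is known about how methods that update edge weights choose directions. For gradient-based methods (Zheng et al., 2018), Reisach et al. (2021) trace the chosen directions to marginal variances, Deng et al. (2023) improve solutions by swapping nodes in the ordering, and Wu et al. (2026) compute how long a gradient flow takes to select an edge for deletion from an isolated cycle.

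Coordinate descent was applied to this problem by Fu and Zhou (2013) and Aragam and Zhou (2015). Building on Hazimeh and Mazumder (2020), Xu et al. (2024) gave a version for the $\ell_0$ penalty with guarantees on convergence and on the objective value. Their algorithm takes an ordering $O$ of the nodes, which they treat as an initialization: it schedules the updates, but edges may point against it. Their guarantees do not say which graph is returned, and they leave open whether some orderings make the algorithm consistent. We ask a different question, which turns out to settle that one: *does the algorithm ever improve on the ordering it is given?*

**Contributions:** We prove that, apart from rare numerical coincidences, the direction of each true edge in the output is determined by $O$ alone. For random edge weights, the probability that a given edge is an exception is bounded by a power of the penalty level and the sampling error (Theorem 3). The bound holds simultaneously for all orderings and all iterations, and its constants depend on the degree of the super-structure but not on $m$. We derive three further results.

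1. For almost all weights, the algorithm is consistent exactly when $O$ is compatible with the true Markov equivalence class. In that case its optimality gap is zero with probability tending to one (Theorem 8).
2. For a Markov chain with its moral graph as super-structure, only $2^{m-1}$ of the $m!$ orderings give an asymptotically optimal objective value (Corollary 11). The optimality theorem of Xu et al. (2024) therefore needs a restriction on the super-structure.
3. With a correct ordering and bounded degree, a sample size polynomial in $m$ suffices for exact recovery (Theorem 9), and a quadratic one can be necessary (Theorem 12).

The argument is modeled on the classical proof that unfaithful parameters have measure zero (Spirtes et al., 1993) and on the volume estimates of Uhler et al. (2013). Those results concern finitely many polynomials. Here the algorithm runs for an unbounded time, and the acyclicity check creates exponentially many possible update histories. We show that every iterate is extremely close to the result of a short history, and that all histories obey one anti-concentration bound.

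## 2. Problem Setup

Let $\mathcal G^\star=(V,E^\star)$ be a DAG on $m$ nodes, and let

$$X={B^\star}^{\mathsf T}X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega^\star),$$

where $B^\star$ is supported on $E^\star$ and $\Omega^\star$ is diagonal and positive definite. The entries of $B^\star$ on $E^\star$ are the *weights*. Let $\Sigma^\star$ be the covariance of $X$, and let $\hat\Sigma$ be the sample covariance of $n$ independent observations. For $\lambda>0$, the estimator $\hat\Gamma^{\rm opt}$ minimizes

$$f(\Gamma)=-2\sum_{v}\log\Gamma_{vv}+\mathrm{tr}(\Gamma\Gamma^{\mathsf T}\hat\Sigma)+\lambda^2\|\Gamma-\mathrm{diag}(\Gamma)\|_{\ell_0}$$

over matrices with positive diagonal whose off-diagonal support is acyclic. A nonzero entry $\Gamma_{uv}$ represents the edge $u\to v$.

The Markov equivalence class $\mathrm{MEC}(\mathcal G^\star)$ consists of the DAGs with the same skeleton and v-structures as $\mathcal G^\star$. A model is *faithful* if it has no conditional independences beyond those implied by $\mathcal G^\star$.

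**Definition 1** (Valid ordering). An ordering of $V$ is *valid* if it is a topological ordering of some DAG in $\mathrm{MEC}(\mathcal G^\star)$.

The search is restricted to a *super-structure* $E_{\rm super}\supseteq E^\star$. We take it to be symmetric, as the moral graph and the complete graph are, and we let $\Delta$ bound the number of neighbors of a node in it. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The positive constants $C$ and $c$ may change from line to line.

## 3. The Coordinate Descent Algorithm

We describe Algorithm 1 of Xu et al. (2024) one column at a time.

### 3.1 Parameter update

Fix a node $v$, and let $W$ consist of $v$ and its neighbors in $E_{\rm super}$. Column $v$ of $\Gamma$ is a vector $\gamma\in\mathbb R^W$ with $\gamma_v>0$. For a positive definite matrix $S$ indexed by $W$, put

$$\ell_S(\gamma)=-2\log\gamma_v+\gamma^{\mathsf T}S\gamma .$$

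Then $f=\sum_v f_v$, where $f_v=\ell_{\hat\Sigma_{WW}}(\gamma)+\lambda^2(\|\gamma\|_{\ell_0}-1)$.

Let $T_w$ be the map that minimizes $\ell_S$ over coordinate $w$. With $s_w=\sum_{j\ne w}S_{wj}\gamma_j$,

$$(T_w\gamma)_w=-\frac{s_w}{S_{ww}}\quad(w\neq v),\qquad (T_v\gamma)_v=\frac{-s_v+\sqrt{s_v^2+4S_{vv}}}{2S_{vv}}. \tag{1}$$

The algorithm uses these maps with $S=\hat\Sigma_{WW}$. A diagonal update applies $T_v$. An update of $\Gamma_{wv}$ with $w\ne v$ computes the *candidate* $x=(T_w\gamma)_w$. It returns $x$ if $\hat\Sigma_{ww}x^2\ge\lambda^2$, and zero otherwise.

For $A\subseteq W$, let $M_A$ minimize $\ell_S$ jointly over the coordinates in $A$. For $P\ni v$, the minimizer among vectors supported on $P$ is

$$r_P=M_Pe_v=S_{PP}^{-1}e_v\Big/\sqrt{(S_{PP}^{-1})_{vv}},$$

padded with zeros. Its off-diagonal entries are proportional to the coefficients in the regression of $v$ on $P\setminus\{v\}$. The value $\ell_S(r_P)$ is one plus the logarithm of the residual variance.

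### 3.2 Acyclicity and the order of updates

The algorithm starts from its default value $\Gamma=I$. Each *loop* runs through the rows in the order $O$. In row $u$, it updates $\Gamma_{uu}$ and then visits each $(u,v)\in E_{\rm super}$. If $u\to v$ would create a cycle, the visit is *blocked* and the entry stays zero. Otherwise the entry is updated. We do not count blocked visits as updates.

After a support has been seen at a prescribed multiple of $m^2$ off-diagonal visits, a *spacer step* updates each nonzero entry once by (1), without thresholding. No spacer step occurs in the first loop. Note that an edge already present is never blocked, and that no update increases any $f_v$.

The convergence theorem of Xu et al. (2024) states that, if $\hat\Sigma$ is positive definite, the support stabilizes and the iterates converge to a coordinate-wise minimum with that support. We call this limit the output $\hat\Gamma$ and denote its graph by $\hat{\mathcal G}$. Each column of $\hat\Gamma$ equals $r_P$, computed from $\hat\Sigma$, for its support $P$. Moreover,

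$$\hat\Sigma_{uu}\hat\Gamma_{uv}^2\ge\lambda^2\quad\text{for every edge }u\to v\text{ of }\hat{\mathcal G}. \tag{2}$$

## 4. Orientation and Consistency Guarantees

### 4.1 Orientation

To measure the set of exceptional models, we fix the graph and the noise variances and let the weights be random.

**Assumption 1.** The weights are independent, with densities bounded by $H$, and the eigenvalues of $\Sigma^\star$ lie in $[1/\kappa,\kappa]$ almost surely.

**Definition 2** (Fragile edge). A true edge between $u$ and $v$ is *$\delta$-fragile* if, for some ordering $O$, some $\lambda\le\delta$, and some input with $\|\hat\Sigma-\Sigma^\star\|_\infty\le\delta$, an update of $\Gamma_{uv}$ or $\Gamma_{vu}$ returns a value of modulus at most $\delta$.

Fragility depends on the weights, but not on the data or the ordering.

**Theorem 3** (The ordering decides the directions). *Suppose Assumption 1 holds. There are constants $C,c>0$, depending only on $\Delta,\kappa,H$, such that for every $\delta>0$:*

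1. *each true edge is $\delta$-fragile with probability at most $C\delta^{c}$;*
2. *if $\lambda\le\delta$ and $\|\hat\Sigma-\Sigma^\star\|_\infty\le\delta$, then for every $O$, each true edge that is not $\delta$-fragile is inserted in the first loop, directed from its earlier to its later endpoint, and belongs to every later iterate.*

In other words, an edge that $O$ directs wrongly is found by the algorithm and is kept in the wrong direction. The ordering may depend on the data, as it does when it is estimated by the method of Chen et al. (2019).

The proof uses four lemmas. The first three concern a single column. Put $D=\Delta+1$. Let $\mathcal K_h$ be the compact set of pairs $(\gamma,S)$ such that $S$ has eigenvalues in $[1/\kappa,\kappa]$ and $\ell_S(\gamma)\le h$. Put $\mathcal K=\mathcal K_{\kappa+1}$. We drop $S$ from the notation when it is fixed.

For fixed $S$, the set $\mathcal K_h$ is convex and is preserved by all $T_w$ and $M_A$. The points $e_v$ and $r_P$ lie in $\mathcal K$. On $\mathcal K_{\kappa+2}$, the coordinate $\gamma_v$ is bounded away from zero, so

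$$(2/\kappa)I\preceq\nabla^2\ell\preceq CI. \tag{3}$$

A *word* $\omega$ is a finite sequence of letters from $W$, and $T_\omega$ applies the corresponding maps in turn. Constants in Lemmas 4–6 depend only on $D$ and $\kappa$, unless stated otherwise.

**Lemma 4.** *There is $q\in(0,1)$ such that, for every $x\in\mathcal K_{\kappa+2}$ and every word $\omega$ with set of letters $A$,*

$$\ell(x)-\ell(T_\omega x)\ge(1-q)\{\ell(x)-\ell(M_Ax)\}.$$

**Proof.** Let $\Lambda$ be the left side. List the letters $a_1,\dots,a_p$ in order of first appearance. Let $y_i$ be the point reached just before $a_i$ first appears, and put $g_i=|\partial_{a_i}\ell(x)|$.

By (3), minimizing over $a_i$ at $y_i$ lowers $\ell$ by at least $c|\partial_{a_i}\ell(y_i)|^2$. Hence $|\partial_{a_i}\ell(y_i)|\le C\sqrt\Lambda$. The vector $y_i-x$ is supported on $a_1,\dots,a_{i-1}$, and

$$0\ge\ell(y_i)-\ell(x)\ge\nabla\ell(x)^{\mathsf T}(y_i-x)+\|y_i-x\|^2/\kappa .$$

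Thus $\|y_i-x\|\le\kappa(g_1+\dots+g_{i-1})$. Since the gradient is Lipschitz,

$$g_i\le C\big(\sqrt\Lambda+g_1+\dots+g_{i-1}\big).$$

As $p\le D$, it follows that $\sum_i g_i^2\le C\Lambda$. Finally, strong convexity gives $\ell(x)-\ell(M_Ax)\le(\kappa/4)\sum_i g_i^2$. ∎

**Lemma 5.** *There are $\rho,C>0$ such that, for every word $\omega$, the map $(\gamma,S)\mapsto T_\omega\gamma$ extends holomorphically, with norm at most $C$, to each complex ball of radius $\rho$ centered at a point of $\mathcal K$.*

The point is that $\rho$ and $C$ do not depend on the length of $\omega$. The proof is in Appendix A.

We next isolate the properties of a column that hold whatever the acyclicity check does. Put $L=3D$. A *$\delta$-run* for $S$ is a sequence $\gamma^0=e_v,\gamma^1,\dots$ in $\mathcal K$, together with letters $w_1,w_2,\dots$, such that:

- **(R1)** $\|\gamma^t-T_{w_t}\gamma^{t-1}\|\le\delta$ for all $t$;
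- **(R2)** $\ell(\gamma^t)\le\ell(\gamma^s)+\delta$ for all $s\le t$;
- **(R3)** $\mathrm{support}(\gamma^s)\subseteq\{w_{s+1},\dots,w_{s+L}\}$ whenever the run lasts until time $s+L$.

**Lemma 6.** *For every $K\ge1$ there are $a,\delta_0>0$, depending also on $K$, with the following property. If $\delta\le\delta_0$ and $\gamma^t$ belongs to a $\delta$-run, then there are an integer $j\ge a\log(1/\delta)$, a word $\omega$ of length at most $j$, and a point $x\in\{e_v\}\cup\{r_P:P\ni v\}$ such that*

$$\|\gamma^t-T_\omega x\|+\delta\le e^{-Kj}.$$

**Proof.** The maps $T_w$ are Lipschitz on $\mathcal K$. So for $x\in\mathcal K$ and $\omega=(w_{s+1},\dots,w_t)$, property (R1) gives

$$\|\gamma^t-T_\omega x\|+\delta\le e^{C_1(t-s)}\big(\|\gamma^s-x\|+\delta\big). \tag{4}$$

Suppose $\gamma^s$ has support $P$. By (R3), the next $L$ letters form a set $A\supseteq P$, so $\ell(M_A\gamma^s)\le\ell(r_P)$. Lemma 4, (4), and (R2) then give

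$$\ell(\gamma^{s'})-\ell(r_P)\le q\{\ell(\gamma^s)-\ell(r_P)\}+C\delta\qquad\text{for all }s'\ge s+L. \tag{5}$$

We will choose first a large integer $R$ and then a small $a$. Put $i_0=\lceil a\log(1/\delta)\rceil$ and $i_*=R^{2^D}i_0$.

If $t<Li_*$, take $s=0$, $x=e_v$, and $j=Li_*$. The right side of (4) is at most $e^{C_1j}\delta$. This is at most $e^{-Kj}$ when $a$ and $\delta_0$ are small.

Otherwise, let $P_k$ be the support of $\gamma^{t-kL}$ for $1\le k\le i_*$. The number of distinct sets among $P_1,\dots,P_i$ is nondecreasing in $i$ and lies between $1$ and $2^D$. It therefore takes the same value at $i$ and at $Ri$ for some $i\in\{i_0,Ri_0,\dots,i_*/R\}$. Some set $P$ occurs at least $Ri/2^D$ times among $P_1,\dots,P_{Ri}$. By the choice of $i$, the smallest $k$ with $P_k=P$ satisfies $k\le i$.

Put $s=t-kL$. Applying (5) along the occurrences of $P$, and then strong convexity on the vectors supported on $P$, we obtain

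$$\|\gamma^s-r_P\|^2\le\kappa\{\ell(\gamma^s)-\ell(r_P)\}\le C\big(q^{Ri/2^D}+\delta\big).$$

Take $x=r_P$ and $j=Li$. The right side of (4) is at most

$$Ce^{C_1j}q^{Rj/(2^{D+1}L)}+Ce^{C_1j}\sqrt\delta .$$

For large $R$, the first term is at most $e^{-Kj}/2$ for every $j\ge1$. Since $j\le Li_*$, the second term is also at most $e^{-Kj}/2$ when $a$ and $\delta_0$ are small. ∎

The last lemma is a standard sublevel estimate, whose proof we include for completeness.

**Lemma 7.** *Let $Q\subset\mathbb R^k$ be a closed cube. Suppose $g$ is holomorphic and bounded by $b_1$ on the complex $\rho$-neighborhood of $Q$, is real at real points, and satisfies $\max_Q|g|\ge b_0>0$. Then*

$$\mathrm{vol}\{\beta\in Q:|g(\beta)|\le\varepsilon\}\le C\varepsilon^{c}\qquad\text{for all }\varepsilon>0,$$

*where $C,c>0$ depend only on $Q,\rho,b_0,b_1$.*

**Proof.** There is an integer $p$ such that every such $g$ has, at each point of $Q$, a partial derivative of order at most $p$ with modulus at least $1/p$. Otherwise, Montel's theorem would give a limit function that vanishes to infinite order at a point. That function would be identically zero, contrary to $\max_Q|g|\ge b_0$.

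By polarization, a directional derivative of the same order is bounded away from zero at the point. By Cauchy's estimates, it remains so on a ball of fixed radius. Cover $Q$ by boundedly many such balls. If the order is zero, the ball contributes nothing for small $\varepsilon$. Otherwise, apply the following bound on lines in the chosen direction: if $|h^{(i)}|\ge1$ on an interval, with $i\ge1$, then $\{|h|\le\varepsilon\}$ has length at most $C_i\varepsilon^{1/i}$ (Carbery et al., 1999). ∎

**Proof of Theorem 3. Part 1)** We may assume that $\delta$ is small. Fix a true edge between $u$ and $v$, in either direction. By symmetry, it suffices to consider updates of $\Gamma_{uv}$.

*Step 1: Reduction to boundedly many weights.* Let $\beta\in\mathbb R^k$, with $k\le2\Delta$, collect the weights of the true edges that meet $u$ or $v$. Condition on all other weights.

Fix a value $\beta_1$ at which the eigenvalue bounds hold, and let $B_1$ be the corresponding weight matrix. Noise variances are conditional variances, so they lie in $[1/\kappa,\kappa]$. Put $N=(I-B_1)^{-1}$. From $\Sigma^\star=N^{\mathsf T}\Omega^\star N$ we get $\|N\|\le\kappa$ and $\|I-B_1\|\le\kappa$. In particular, $\beta$ lies in $Q=[-\kappa,\kappa]^k$ almost surely.

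For any $\beta$, put $Z=B^\star(\beta)-B_1$. A directed path uses each of the $k$ edges at most once, so

$$(I-B^\star(\beta))^{-1}=\sum_{i=0}^kN(ZN)^i .$$

Thus $S(\beta)=\Sigma^\star(\beta)_{WW}$ is a polynomial of bounded degree with bounded coefficients. Its eigenvalues lie in $[1/\kappa',\kappa']$ throughout $Q$, where $\kappa'\ge\kappa$ depends only on $\Delta$ and $\kappa$. We use Lemmas 4–6 with $\kappa'$ in place of $\kappa$.

*Step 2: One bound for all words.* For a word $\omega$ and a starting point $x$ equal to $e_v$ or some $r_P$, define

$$g_{\omega,x}(\beta)=(T_uT_\omega x)_u,$$

where the maps and $r_P$ are computed from $S(\beta)$. By Lemma 5 and the formula for $r_P$, these functions are holomorphic and uniformly bounded on a fixed complex neighborhood of $Q$.

Let $\beta_0\in Q$ give weight one to the edge between $u$ and $v$, and weight zero to the other $k-1$ edges. At $\beta_0$, the pair $(X_u,X_v)$ is independent of all other variables, and $S_{uv}\ge1/\kappa$. By (1),

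$$g_{\omega,x}(\beta_0)=-\frac{S_{uv}}{S_{uu}}\,(T_\omega x)_v .$$

This is bounded away from zero because $T_\omega x\in\mathcal K$. Lemma 7 and the density bound give

$$\mathbb P\big(|g_{\omega,x}(\beta)|\le\varepsilon\big)\le C\varepsilon^{c_2}, \tag{6}$$

uniformly in $\omega$, $x$, and the conditioning.

*Step 3: The column is a run.* Let $\lambda\le\delta$ and $\|\hat\Sigma-\Sigma^\star\|_\infty\le\delta$, and record column $v$ after each of its updates. The matrix $\hat\Sigma_{WW}$ has eigenvalues in $[1/(2\kappa),2\kappa]$ and $f_v$ never increases, so the column stays bounded. Hence $|f_v-\ell_S|\le C\delta$ along the sequence. This gives (R2), with $C\delta$ in place of $\delta$, and membership in $\mathcal K$. Replacing $S$ by $\hat\Sigma_{WW}$ and thresholding each change an update by at most $C\delta$, which gives (R1).

A nonzero entry is never blocked. Before its next update, the column can undergo only the rest of a current spacer step, fewer than $D$ ordinary updates, and part of one more spacer step. This gives (R3). The column is therefore a $\delta'$-run for $S(\beta)$, with $\delta'=C\delta\ge\delta$.

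*Step 4: Union bound.* Choose $K\ge 1$ with $c_2K\ge1+\log(D+1)$. Suppose an update of coordinate $u$ at the state $\gamma^t$ returns a value of modulus at most $\delta$. Then $|(T_u\gamma^t)_u|\le2\delta'$. By Lemma 6,

$$|g_{\omega,x}(\beta)|\le Ce^{-Kj}$$

for some $j\ge a\log(1/\delta')$, some word $\omega$ of length at most $j$, and some $x$. This event involves neither $O$ nor the data. For each $j$ there are at most $C(D+1)^j$ pairs $(\omega,x)$. By (6), the event has probability at most

$$C\sum_{j\ge a\log(1/\delta')}(D+1)^je^{-c_2Kj}\le C\delta^{a}.$$

**Part 2)** Let $u$ precede $v$ in $O$. When $(u,v)$ is visited in the first loop, row $v$ has not been processed, so $v$ has no outgoing edge. The visit is therefore not blocked. Since the edge is not $\delta$-fragile, this update and all later updates of $\Gamma_{uv}$ return values of modulus greater than $\delta$. ∎

### 4.2 Consistency

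We first fix the model and let the sample size grow.

**Theorem 8.** *Fix $\mathcal G^\star$, $\Omega^\star$, and $E_{\rm super}$, which may be complete. For Lebesgue-almost all weights, the following holds as $n\to\infty$ and $\lambda\to0$. With probability tending to one, simultaneously for all orderings $O$:*

1. *$\hat{\mathcal G}$ contains the skeleton of $\mathcal G^\star$, directed according to $O$;*
2. *if $n\lambda^2\to\infty$ and $O$ is valid, then $\hat{\mathcal G}\in\mathrm{MEC}(\mathcal G^\star)$ and $f(\hat\Gamma)=f(\hat\Gamma^{\rm opt})$;*
3. *if $n\lambda^2\to\infty$ and $O$ is not valid, then $\hat{\mathcal G}\notin\mathrm{MEC}(\mathcal G^\star)$ and $f(\hat\Gamma)\ge f(\hat\Gamma^{\rm opt})+\lambda^2/2$.*

The next result allows the number of nodes to grow. Probabilities now refer to both the weights and the data.

**Theorem 9.** *Suppose Assumption 1 holds and $\lambda^2=C_0\log m/n$, where $C_0$ is a sufficiently large constant. There are $C,c>0$, independent of $m$ and $n$, such that:*

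1. *for any ordering, the expected fraction of true edges that are missing or point against $O$ in some iterate after the first loop is at most $C(\log m/n)^{c}+1/m$;*
2. *if $n\ge m$, then with probability at least $1-Cm(\log m/n)^{c}-1/m$, the orderings for which $\hat{\mathcal G}\in\mathrm{MEC}(\mathcal G^\star)$ are exactly the valid ones.*

Both theorems rest on the following deterministic fact.

**Lemma 10.** *Let $\Sigma^\star$ have eigenvalues in $[1/\kappa,\kappa]$, and let $\hat\Sigma$ be positive definite. Suppose that $\lambda\le1$, that no true edge is $\lambda$-fragile, and that $\|\hat\Sigma-\Sigma^\star\|_\infty\le c_0\lambda$ for a sufficiently small $c_0=c_0(\Delta,\kappa)$. Then $\hat{\mathcal G}\in\mathrm{MEC}(\mathcal G^\star)$ if and only if $O$ is valid.*

**Proof.** Let $\mathcal G_O$ be the skeleton of $\mathcal G^\star$ directed according to $O$. Part 2 of Theorem 3, whose proof is deterministic, gives $\mathcal G_O\subseteq\hat{\mathcal G}$. If $\hat{\mathcal G}\in\mathrm{MEC}(\mathcal G^\star)$, then $\hat{\mathcal G}=\mathcal G_O$, so $O$ is valid.

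Conversely, let $O$ be valid, so that $\mathcal G_O\in\mathrm{MEC}(\mathcal G^\star)$. Let $P$ be the support of column $v$ of $\hat\Gamma$. It contains the parents of $v$ in $\mathcal G_O$. Since $\hat{\mathcal G}$ is acyclic, it contains no proper descendant of $v$ in $\mathcal G_O$. By the Markov property, the population vector $r_P$ vanishes outside $v$ and these parents. Any other entry of the sample vector $r_P$ therefore has modulus at most $Cc_0\lambda$. For small $c_0$, inequality (2) rules out such an entry. Hence $\hat{\mathcal G}=\mathcal G_O$. ∎

**Proof of Theorem 8.** Uniform weights on any cube satisfy Assumption 1 for some $\kappa$. By Theorem 3, for almost all weights there is thus a $\delta>0$ for which no true edge is $\delta$-fragile. Almost all weights are also faithful (Spirtes et al., 1993). Since $\|\hat\Sigma-\Sigma^\star\|_\infty=O_P(n^{-1/2})$, part 1 follows from Theorem 3. The claims about the equivalence class follow from Lemma 10.

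For the objective values we use the usual comparison of scores (Chickering, 2002; van de Geer and Bühlmann, 2013). Let $h(\mathcal G)$ be the minimum of the unpenalized part of $f$ on a DAG $\mathcal G$. This quantity is constant on equivalence classes. If the true distribution is not Markov to $\mathcal G$, then $h(\mathcal G)-h(\mathcal G^\star)$ has a positive limit. If it is Markov to $\mathcal G$, the difference is $O_P(1/n)$, and by faithfulness either $\mathcal G\in\mathrm{MEC}(\mathcal G^\star)$ or $\mathcal G$ has more edges than $\mathcal G^\star$.

With probability tending to one, the optimal value is therefore $h(\mathcal G^\star)+\lambda^2|E^\star|$, and every DAG outside the class is worse by at least $\lambda^2/2$. The output attains $h(\hat{\mathcal G})$, which completes the proof. ∎

**Proof of Theorem 9.** We may assume $\lambda\le1$, since otherwise the bounds are trivial. Bernstein's inequality and a union bound give $\|\hat\Sigma-\Sigma^\star\|_\infty\le c_0\lambda$ with probability at least $1-1/m$ when $C_0$ is large. Part 1 is now Theorem 3 with $\delta=\lambda$. For part 2, take a union bound over the at most $\Delta m$ true edges and apply Lemma 10. ∎

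### 4.3 On asymptotic optimality

The optimality theorem of Xu et al. (2024) asserts that $f(\hat\Gamma)-f(\hat\Gamma^{\rm opt})\to_P0$ for every ordering and every super-structure containing $E^\star$. This fails for the moral graph, which is the choice they recommend.

**Corollary 11.** *Let $\mathcal G^\star$ be the chain $1\to2\to\dots\to m$, and let $E_{\rm super}$ be its moral graph, which is the undirected path. For almost all weights, as $n\to\infty$ and $\lambda\to0$,*

$$f(\hat\Gamma)-f(\hat\Gamma^{\rm opt})\ \to_P\ -\sum_{v}\log\big\{1-\mathrm{corr}(X_{v-1},X_{v+1})^2\big\},$$

*where the sum runs over the interior nodes that follow both of their neighbors in $O$. The limit is zero for exactly $2^{m-1}$ orderings.*

**Proof.** By Theorem 8, with probability tending to one the output is the path directed according to $O$. Let $\varrho_e$ be the correlation across an edge $e$. Then

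$$f(\hat\Gamma^{\rm opt})\to_P m+\log\det\Sigma^\star=m+\sum_v\log\Sigma^\star_{vv}+\sum_e\log(1-\varrho_e^2).$$

The value $f(\hat\Gamma)$ tends to $m$ plus the sum of the logarithms of the residual variances. Regressing a node on one neighbor multiplies its variance by $1-\varrho_e^2$. Regressing it on both multiplies the variance by

$$\frac{(1-\varrho_e^2)(1-\varrho_{e'}^2)}{1-\varrho_e^2\varrho_{e'}^2},\qquad\text{where }\varrho_e\varrho_{e'}=\mathrm{corr}(X_{v-1},X_{v+1})\neq0 .$$

Subtracting gives the formula. The sum is empty exactly when the positions in $O$ first decrease and then increase along the path. There are $2^{m-1}$ such orderings. ∎

The proof in Xu et al. (2024) uses that an absent edge which creates no cycle must have failed the threshold test. This holds for the complete super-structure, but an edge outside a smaller super-structure is never tested.

## 5. The Sample Size Needed with a Correct Ordering

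Theorem 9 gives exact recovery from a valid ordering once $n$ exceeds a power of $m$. For bounded degrees and strong edges, one would expect $n$ of order $\log m$ to suffice. We now show that it does not.

A *diamond* is the model with unit noise variances and equations

$$X_1=\epsilon_1,\quad X_2=b_{12}X_1+\epsilon_2,\quad X_3=b_{13}X_1+\epsilon_3,\quad X_4=b_{24}X_2+b_{34}X_3+\epsilon_4 .$$

**Theorem 12.** *Let $\mathcal G^\star$ consist of $m/4$ disjoint diamonds, with independent weights uniform on $[1/2,2]$. Let $E_{\rm super}$ contain all pairs within each diamond, and let $O$ list the nodes of each diamond in the order $1,2,3,4$. There are absolute constants $C_0,c>0$ such that, if $C_0\log m/n\le\lambda^2\le c$, then with probability at least*

$$1-e^{-cm\lambda}-1/m,$$

*no iterate after the first loop has its graph in $\mathrm{MEC}(\mathcal G^\star)$.*

The proof is in Appendix B. The model satisfies Assumption 1, and one may take $\Delta=3$. With $\lambda^2=C_0\log m/n\le c$, the algorithm fails with probability tending to one whenever $n=o(m^2\log m)$. The proof also shows that the exponent in Theorem 3 cannot exceed one.

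**Remark 13.** Faithfulness cannot replace "almost all" in Theorem 8. The diamond with $b_{12}=b_{13}=b_{24}=1$ and $b_{34}=1/2$ is faithful, as direct computation of its partial covariances shows. It has $z=0$ in (8) below. By the argument of Appendix B, if $\lambda\to0$ and $n\lambda^2\to\infty$, the correct ordering $(1,2,3,4)$ gives the wrong class with probability tending to one.

**Remark 14.** The loss disappears if edges pointing against $O$ are removed from $E_{\rm super}$. Suppose $O$ is a topological ordering of $\mathcal G^\star$, the weights are bounded away from zero, and $\|\hat\Sigma-\Sigma^\star\|_\infty\le c_0\lambda$. No visit is then blocked, so at a coordinate-wise minimum the partial derivatives of $\ell$ in all permitted coordinates are $O(\lambda)$. By strong convexity, each column is within $O(\lambda)$ of its population value. For small $\lambda$ it therefore contains all true parents, and the proof of Lemma 10 excludes other entries. Thus, for bounded $\Delta$ and $\kappa$, a sample size of order $\log m$ makes every coordinate-wise minimum of the restricted problem correct with high probability.

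## 6. Discussion

We have shown that, for small penalties and large samples, coordinate descent directs the true edges as its input ordering does. Its freedom to use the opposite direction does not repair a wrong ordering, and it can raise the sample size needed with a correct one from logarithmic to at least quadratic. Consistency of the whole procedure therefore rests on the method that supplies the ordering.

Several questions remain. Our exponent $c$ is not explicit, and we do not know whether $m^{2+o(1)}$ samples always suffice in Theorem 9. The results concern the default initialization, and they give no information when $\lambda$ is comparable to the edge weights, as may happen with a tuned penalty and a moderate sample. Finally, the algorithms of Fu and Zhou (2013) and Aragam and Zhou (2015) update the two directions of an edge jointly and can reverse it in one step. Theorem 3 does not cover them, and it would be useful to know which wrong orderings such steps can correct.

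## Appendix A. Proof of Lemma 5

We argue by induction on the number of distinct letters, a device familiar from the study of arbitrary products of projections (Amemiya and Ando, 1965).

Regard $T_\omega$ and $M_A$ as maps of the pair $z=(\gamma,S)$ that leave $S$ unchanged. They preserve $\mathcal K$ and are real analytic on the open set where $\gamma_v>0$ and $S$ is positive definite. For $M_A$, analyticity follows from the implicit function theorem.

Call a family of such maps *tame* if it has the extension property of the lemma with common constants. Finite families are tame, by compactness of $\mathcal K$. By Cauchy's estimates, the first and second derivatives in a tame family are uniformly bounded on balls of half the radius. Consequently, compositions of a bounded number of maps from tame families form a tame family.

We show by induction on $|A|$ that the words with letters in $A$ form a tame family. The case $A=\emptyset$ is trivial. Otherwise, read a word from its beginning, and cut it whenever all letters of $A$ have appeared since the last cut. This produces a sequence of *blocks* and a remainder that omits some letter. Each block is a word that omits one letter, followed by that letter. By the induction hypothesis, blocks and remainders are tame.

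Write $M=M_A$. A word with letters in $A$ changes only coordinates in $A$ and satisfies $MT_\omega=T_\omega M=M$. By (3), the quantity $\ell(z)-\ell(Mz)$ is comparable to $\|z-Mz\|^2$. By Lemma 4, each block multiplies it by at most $q$. Hence there is $N_0$ such that every composition $\Psi$ of $N_0$ blocks satisfies

$$\|\Psi z-Mz\|\le\tfrac14\|z-Mz\|\qquad\text{on }\mathcal K_{\kappa+2}. \tag{7}$$

The maps $\Psi$ form a tame family. It suffices to show that their compositions of arbitrary length do too.

Fix $z\in\mathcal K$. By (7), the derivative of $\Psi$ at $Mz$ with respect to the coordinates in $A$ has norm at most $1/4$. A real matrix has the same norm over $\mathbb C$. By the bound on second derivatives, there is $\rho_1>0$, independent of $z$ and $\Psi$, such that this derivative has norm at most $1/2$ on the complex ball of radius $\rho_1$ about $Mz$.

Let $z'$ be a complex point within distance $\rho$ of $z$. For small $\rho$ we have $\|Mz'-Mz\|\le\rho_1/8$, and the identity theorem gives $\Psi Mz'=Mz'$. Hence every $\Psi$ maps the set

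$$U=\{Mz'+y:\ y\in\mathbb C^A,\ \|y\|\le\rho_1/2\}$$

into itself.

By (7), there is a constant $N_1$ such that any composition of $N_1$ maps $\Psi$ carries $z$ to within $\rho_1/8$ of $Mz$. Compositions of at most $N_1$ such maps are tame. After decreasing $\rho$, those of length $N_1$ therefore carry $z'$ to within $\rho_1/4$ of $Mz$, and so into $U$. All further maps keep the point in $U$. Thus compositions of every length are holomorphic and uniformly bounded on the ball of radius $\rho$ about $z$. ∎

## Appendix B. Proof of Theorem 12

Put $\eta=\|\hat\Sigma-\Sigma^\star\|_\infty$. For any fixed $c_0>0$, a large enough $C_0$ ensures that $\eta\le c_0\lambda$ with probability at least $1-1/m$. We work on this event, with $c_0$ and $\lambda$ small.

Each column stays supported on its own diamond. Indeed, as long as this holds, monotonicity of $f_v$ keeps the column bounded. Every candidate from another diamond is then $O(\eta)$ and is rejected.

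Consider a diamond for which

$$z:=b_{34}-\frac{b_{12}b_{13}b_{24}}{1+b_{12}^2}\qquad\text{satisfies}\qquad|z|\le\lambda/2. \tag{8}$$

Write $Y_v=\sum_j\Gamma_{jv}X_j$. When $\Gamma_{uv}=0$, its candidate is $-\mathrm{cov}(X_u,Y_v)/\Sigma^\star_{uu}+O(\eta)$. We follow the first loop. All coefficients below are correct up to $O(\eta)$.

- **Row 1.** The three off-diagonal candidates are accepted. This leaves $Y_2=\epsilon_2$, $Y_3=\epsilon_3$, and $Y_4=b_{24}\epsilon_2+b_{34}\epsilon_3+\epsilon_4$.
- **Row 2.** The diagonal entry stays at one, since the stationarity condition $\Gamma_{22}\,\mathrm{cov}(X_2,Y_2)=1$ already holds. The visit to $(2,1)$ is blocked. The candidate for $(2,3)$ is $O(\eta)$ and is rejected. The candidate for $(2,4)$ is $-b_{24}/(1+b_{12}^2)$ and is accepted.
- **Row 3.** Likewise, the diagonal entry stays at one, $(3,1)$ is blocked, and $(3,2)$ is rejected. Now $\mathrm{cov}(X_3,Y_4)=z$, so the candidate $x$ for $(3,4)$ satisfies $\hat\Sigma_{33}^{1/2}|x|\le|z|+O(\eta)<\lambda$. The true edge $3\to4$ is rejected.
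- **Row 4.** Node 3 has no outgoing edge, so $(4,3)$ is not blocked. Its candidate is $-b_{34}/\Sigma^\star_{44}$ and is accepted.

After this update,

$$f_3\le1-b_{34}^2/\Sigma^\star_{44}+2\lambda^2+O(\eta).$$

Any column for node 3 supported on $\{1,2,3\}$ has

$$f_3\ge1+\log\mathrm{var}(X_3\mid X_1,X_2)-O(\eta)=1-O(\eta).$$

The ratio $b_{34}^2/\Sigma^\star_{44}$ is bounded below by a positive constant, and $f_3$ never increases. So the edge $4\to3$ belongs to every later iterate. Every DAG in $\mathrm{MEC}(\mathcal G^\star)$, however, contains the v-structure $2\to4\leftarrow3$.

It remains to estimate the probability of (8). The fraction in (8) lies in $[3/4,7/4]$ with positive probability. Given this event, $b_{34}$ satisfies (8) with probability $2\lambda/3$. The diamonds are independent, so at least one satisfies (8) with probability at least $1-e^{-cm\lambda}$. ∎
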